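\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}

\begin{document}

\title[A short proof for unperturbed Schelling segregation]{Unperturbed Schelling segregation with unequal intolerances: a short proof in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barmpalias, Elwes and Lewis-Pye determined much of the phase diagram of an unperturbed Schelling model on the two and three dimensional torus. In their model the two types are initially equally likely, agents switch type in stages, and neighbourhoods are large, though small relative to the torus. We give a short proof of their theorems, which needs no large deviation rates and no numerical work, and is the same in every dimension $d\geq 2$. It also gives a stronger statement for this model. If the two intolerances differ, the larger exceeds $1/4$ and the smaller is below $3/4$, then the more tolerant type takes over almost everywhere.
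\end{abstract}
\maketitle

\section{Introduction}
In the models of segregation proposed by Schelling \cite{S}, agents of two types occupy the nodes of a grid, and each wants a certain proportion of its neighbours to share its type. This proportion is its \emph{intolerance}. We consider the open version, in which an unhappy agent is replaced by one of the other type whenever the newcomer would be happy. The model is \emph{unperturbed}, meaning that no other changes occur.

The rigorous study of unperturbed Schelling models began in one dimension \cite{BIKK,BEL1,BEL2}. Barmpalias, Elwes and Lewis-Pye \cite{BEL} then treated dimensions two and three, allowing the types to have different intolerances. They found regions of parameter space in which almost nothing changes, and regions in which one type drives out the other.

\subsection{{\bf Our contribution}}
We give a simpler proof of the main results of \cite{BEL}, namely Theorems 1.2 and 1.3 of that paper. The hard part of these theorems is takeover almost everywhere. The original proof exhibits a particular rare pattern from which one type can spread. It compares the probability of this pattern with those of two other rare events by Stirling's formula, and describes the configuration conditioned on the pattern. It then follows the growth through three families of rectangles and a family of octagons, checking numerical inequalities along the way. Intolerances above $1/2$, and the third dimension, each call for a modified argument.

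We avoid these steps by never asking what a spreading pattern looks like, or what its exponential rate is. The two types are compared directly with each other, by a translation argument (Lemma \ref{thick}) and a double count (Lemma \ref{count}). The only results we quote are the inequalities of Hoeffding and Harris. The numerical restrictions in \cite{BEL} disappear as a by-product, so that the regions left open there shrink to line segments.

\subsection{{\bf The Schelling model and threshold growth}}
We know of no other proof of the takeover theorems of \cite{BEL}, but several of our ingredients have precedents.

\subsubsection{Schelling models}
From \cite{BEL} we keep the round firewalls, the race between a nearby source of one type and distant sources of the other, and the symmetry between high and low intolerances. Our proofs of the two easy clauses are condensed versions of theirs. Immorlica, Kleinberg, Lucier and Zadimoghaddam \cite{IKLZ}, and Omidvar and Franceschetti \cite{OF1,OF2}, study the size of segregated regions in two dimensions when the intolerances are equal. They too start from explicit patterns. Correlation inequalities, and growth that detours around atypical blocks, both appear in \cite{OF1}. There the detours come from percolation theory, while here an elementary construction is enough.

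\subsubsection{Threshold dynamics}
For equal intolerances the model is a relative of the threshold voter model. Durrett and Steif \cite{DS} put forward $3/4$ as the critical value of the latter in dimensions above one, and this corresponds to our $1/4$. The cascades used below are a form of bootstrap percolation, or threshold growth \cite{GG}. Bohman \cite{B} proved that planar threshold growth with box neighbourhoods, started from a finite set, either stops or fills the plane; see also \cite{BG}. Lemma \ref{thick} is in the same spirit. It is much easier, because we may move the threshold slightly.

\subsection{{\bf The model}}
The definitions are those of \cite{BEL}, stated for any fixed $d\geq2$. The nodes are the points of the torus $(\mathbb Z/n\mathbb Z)^d$. Initially each has type $\alpha$ or $\beta$, independently and with equal probabilities. The neighbourhood $\Nb(v)$ consists of the $N=(2w+1)^d$ nodes at $\ell_\infty$ distance at most $w$ from $v$, including $v$ itself.

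Fix intolerances $\tau_\alpha,\tau_\beta\in[0,1]$; this pair is called the \emph{scenario}. A node $v$ of type $\gamma$ is \emph{happy} if $\Nb(v)$ contains at least $\tau_\gamma N$ nodes of type $\gamma$. It is \emph{hopeful} if it is unhappy and a change of its own type would make it happy. During stage $s\geq1$ the nodes that were hopeful at the end of stage $s-1$ are visited once each, in any order, and a node changes type if it is still hopeful when visited. After finitely many stages no node is hopeful (see Section \ref{termination}), and we have reached the \emph{final configuration}.

\subsubsection{Behaviours of the model}
An event holds \emph{with high probability} if, for each $\eta>0$, its probability exceeds $1-\eta$ once $w$ is large enough and $n$ is large enough in terms of $w$.

\begin{defin}[Behaviours]
Let $u_0$ be a uniformly random node. A scenario is \emph{static almost everywhere} if with high probability $u_0$ never changes type. A type \emph{takes over almost everywhere} if with high probability it is the final type of $u_0$. It \emph{takes over totally} if with high probability it is the final type of every node.
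\end{defin}

\subsubsection{Main theorem}

\begin{thm}[Behaviour of the model]\label{main}
For every $d\geq2$ the following statements hold, as do those obtained by exchanging $\alpha$ and $\beta$.
\begin{enumerate}[(a)]
\item If $\tau_\alpha,\tau_\beta<1/4$, or if $\tau_\alpha,\tau_\beta>3/4$, the scenario is static almost everywhere.
\item If $\tau_\beta<\tau_\alpha$, $\tau_\alpha>1/4$ and $\tau_\beta<3/4$, then $\beta$ takes over almost everywhere.
\item If $\tau_\beta<1/2<\tau_\alpha$, then $\beta$ takes over totally.
\end{enumerate}
\end{thm}

This contains Theorems 1.2 and 1.3 of \cite{BEL}. Their clauses (a), (c) and (e) are our (a) and (c). Their clause (b) assumes that $\tau_\alpha,\tau_\beta\in(0,1/2)$, that $\tau_\alpha>\kappa$, and that
\[
g(\tau_\beta)^a>2^{b-a}g(\tau_\alpha)^b,\qquad\text{where } g(x)=x^x(1-x)^{1-x}.
\]
Here $\kappa\approx0.365$ and $(a,b)=(2,3)$ for $d=2$, while $\kappa\approx0.390$ and $(a,b)=(8,27)$ for $d=3$. Since $2g\geq1$ and $g$ decreases on $(0,1/2)$, the inequality forces $\tau_\beta<\tau_\alpha$, and our (b) applies. Their clause (d) makes the same assumptions on $1-\tau_\alpha$ and $1-\tau_\beta$, so it follows from our (b) with the types exchanged.

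Like \cite{BEL}, we say nothing about the scenarios with $\tau_\alpha=\tau_\beta\in[1/4,3/4]$, with $\max\{\tau_\alpha,\tau_\beta\}=1/4$, or with $\min\{\tau_\alpha,\tau_\beta\}=3/4$. All others are covered.

\subsection{{\bf Further notation and terminology}}
Distances are in the norm $\|\cdot\|=\|\cdot\|_\infty$ unless they are called Euclidean. We write $Q(u,\rho)$ for the cube of nodes within distance $\rho$ of $u$, and $B(u,\rho)$ for the corresponding Euclidean ball. We always take $w$ large. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $d$ and the scenario, and may change from line to line. The proofs of (a) and (b) apply to any fixed node $u_0$. They inspect a region whose size does not depend on $n$, which we regard as part of $\mathbb Z^d$.

Let $A_\alpha$ and $A_\beta$ be the sets of nodes which \emph{initially} have types $\alpha$ and $\beta$. Each is a uniformly random set of nodes. For such a set $A$ we use two standard facts.
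\begin{itemize}
\item (Hoeffding \cite{Ho}.) For a fixed nonempty set $Y$ and $t>0$, the probability that $|A\cap Y|$ differs from $|Y|/2$ by at least $t$ is at most $2e^{-2t^2/|Y|}$.
\item (Harris \cite{Ha}.) If the events $E$ and $F$ are both preserved by removing nodes from $A$, then $\mathbf P(E\cap F)\geq\mathbf P(E)\mathbf P(F)$.
\end{itemize}

An $\alpha$ node whose neighbourhood contains $a$ nodes of type $\alpha$ is hopeful exactly when $a<\tau_\alpha N$ and $N-a+1\geq\tau_\beta N$, and symmetrically for $\beta$. Hence there are integers $k_\alpha,k_\beta$ such that \emph{a node of type $\gamma$ is hopeful exactly when its neighbourhood contains fewer than $k_\gamma$ nodes of type $\gamma$}. As $w\to\infty$,
\[
k_\alpha/N\to\theta_\alpha:=\min\{\tau_\alpha,1-\tau_\beta\},\qquad
k_\beta/N\to\theta_\beta:=\min\{\tau_\beta,1-\tau_\alpha\}.
\]
Working with these thresholds treats high and low intolerances at once.

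\subsection{{\bf Overview of the proof}}
A node inside or next to a large ball has nearly half of its neighbourhood, or more, in the ball. Clauses (a) and (c) follow quickly from this (Section \ref{easy}).

For (b), in Section \ref{hard}, we study each type separately through a monotone process, the \emph{cascade}, which deletes nodes having fewer than $k$ surviving neighbours of their own type. A \emph{seed} is a place where the cascade quickly empties a large ball. We insert three thresholds $k_0<k_1<k_2$ between $k_\beta$ and $k_\alpha$, and use each of the two gaps once.
\begin{enumerate}[(1)]
\item If the cascade with threshold $k_0$ gets far into a region where the types are evenly mixed, then there is a seed for threshold $k_1$.
\item Seeds for $k_2$ are exponentially more likely than seeds for $k_1$.
\end{enumerate}
By (2) there is a scale on which we find a $k_2$-seed for $A_\alpha$ near $u_0$, but no $k_1$-seed for $A_\beta$ even at much greater distances. By (1), changes from $\beta$ to $\alpha$ are then confined for a long time to small, sparse patches. The seed produces a ball of $\beta$ nodes, which spreads to $u_0$ along a path avoiding these patches. Two routine proofs are postponed to Section \ref{defer}.

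\section{The proofs of clauses (a) and (c) of Theorem \ref{main}}\label{easy}

The following variant of \cite[Lemma 2.1]{BEL} is proved in Section \ref{ballproof}.

\begin{lem}[Large balls are almost flat]\label{ball}
For each $\epsilon>0$ there is a positive integer $r$ such that the following holds in $\mathbb Z^d$ for all large $w$. If $\rho\geq rw$ and $v\in B(u,\rho+1)$, then $|\Nb(v)\cap B(u,\rho)|\geq(\frac12-\epsilon)N$.
\end{lem}

Once $\epsilon$ has been chosen we fix this $r$ and put $B(u)=B(u,rw)$. We call $B(u)$ a \emph{firewall} when all its nodes have type $\beta$. If $\theta_\beta<\frac12-\epsilon$ then a firewall lasts for ever, since by the lemma none of its nodes can be the first of them to change.

\subsubsection*{The proof of clause (a)}
Choose $\epsilon>0$ with $\theta_\alpha,\theta_\beta<\frac14-\epsilon$. For $v\in B(u_0)$, the expected initial number of nodes of each type in $\Nb(v)\cap B(u_0)$ is at least $(\frac14-\frac\epsilon2)N$. There are $O(N)$ such $v$, so by Hoeffding's inequality all these numbers are at least $(\frac14-\epsilon)N$ with high probability. In that case no node of $B(u_0)$ can be the first in $B(u_0)$ to change. \qed

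\subsubsection*{The proof of clause (c)}
Choose $\epsilon>0$ with $\theta_\beta<\frac12-\epsilon$ and $\theta_\alpha>\frac12+\epsilon$. As $n$ is large in terms of $w$, with high probability some $B(u)$ is a firewall initially, and hence in the final configuration. Extend that configuration periodically to $\mathbb Z^d$. If it has an $\alpha$ node, let $v$ be one at least Euclidean distance $D$ from $u$. Lemma \ref{ball}, with $\rho=\max\{rw,D-1\}<D$, shows that $\Nb(v)$ contains at most $(\frac12+\epsilon)N<k_\alpha$ nodes of type $\alpha$. So $v$ is hopeful, a contradiction. \qed

\section{The proof of clause (b) of Theorem \ref{main}}\label{hard}

The hypotheses give $\theta_\beta<\theta_\alpha$, $\theta_\alpha>\frac14$ and $\theta_\beta<\frac12$. We can therefore choose $\epsilon>0$ and numbers $\theta_0<\theta_1<\theta_2$ lying in both $(\theta_\beta,\theta_\alpha)$ and $(\frac14+\epsilon,\frac12-\epsilon)$. Put $k_i=\lfloor\theta_iN\rfloor$, so that $k_\beta<k_0<k_1<k_2<k_\alpha$. We also fix three scales,
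\[
T=N^4,\qquad h=N^5,\qquad \ell=N^8 .
\]
All that matters about them is that they are polynomial in $N$ and sufficiently far apart.

\subsubsection*{Cascades and seeds}

\begin{defin}[Cascades and seeds]
For a set of nodes $A$ and an integer $k$, the \emph{cascade} $X_s=X_s(A,k)$ is given by
\[
X_0=\emptyset,\qquad X_{s+1}=\{v:\ |(A\setminus X_s)\cap\Nb(v)|<k\}.
\]
A node $u$ is a \emph{$k$-seed for $A$} if $B(u)\subseteq X_T(A,k)$.
\end{defin}

The following properties are immediate by induction.
\begin{itemize}
\item[(C1)] $X_s(A,k)$ is increasing in $s$ and $k$, and decreasing in $A$. Also $X_s(A,k)\subseteq X_s(A\cup\{x\},k+1)$ for every node $x$.
\item[(C2)] Whether $v\in X_s$ depends only on $A\cap Q(v,sw)$.
\item[(C3)] Every $v\in X_s$ is the end of a \emph{chain} $v_1,\dots,v_t=v$ with $t\leq s$, in which $v_i\in X_i\setminus X_{i-1}$ and consecutive nodes are within distance $w$.
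\end{itemize}
For (C3), note that a node can join the cascade at step $i>1$ only if one of its neighbours joined at step $i-1$.

Choose $\delta\in(0,\frac15)$ with $(1+2\delta)(1+5\delta)^d-1<\theta_1-\theta_0$. Put $m=\lceil\delta w\rceil$ and $M=|Q(0,w+5m)|$. Then $5m\leq w$ and
\begin{equation}\label{slack}
k_0+(M-N)+2\delta M\leq k_1 .
\end{equation}
Call a node $x$ \emph{balanced} if the initial proportion of each type in $Q(x,m)$ is within $\delta$ of $\frac12$. Call a set balanced if all its nodes are.

\begin{lem}[Thickening]\label{thick}
There is a constant $L$ such that, if $v\in X_T(A_\beta,k_0)$ and $Q(v,Lw)$ is balanced, then $v$ is a $k_1$-seed for $A_\beta$.
\end{lem}

\begin{proof}
Write $A=A_\beta$, $X_s=X_s(A,k_0)$ and $X'_s=X_s(A,k_1)$. For a finite set $Y$, let $Y^+$ be the set of nodes within distance $m$ of $Y$. If $z\in\mathbb Z^d$ and both $Y^+$ and $Y^++z$ are balanced, then
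\begin{equation}\label{average}
|A\cap Y|\leq(\tfrac12+\delta)|Y^+|
\qquad\text{and}\qquad
(\tfrac12-\delta)|Y^+|\leq|A\cap(Y^{++}+z)| .
\end{equation}
Indeed, summing $|A\cap Q(x,m)|$ over $x\in Y^+$ counts each node of $A\cap Y$ exactly $|Q(0,m)|$ times. Summing over $x\in Y^++z$ counts only nodes of $A\cap(Y^{++}+z)$, each at most $|Q(0,m)|$ times.

We prove by induction on $j\geq2$ that, for all $s$ and $v$,
\begin{equation}\label{claim}
\text{if $v\in X_s$ and $Q(v,2jw)$ is balanced, then $Q(v,jm)\subseteq X'_s$.}
\end{equation}
The lemma follows on taking $j=\lceil r/\delta\rceil$ and $L=2j$. Note first that if $v\in X_s$, then
\begin{equation}\label{few}
|A\cap Z|<k_0+(M-N)\quad\text{for every } Z\subseteq Q(v,w+5m)\setminus X_{s-1}.
\end{equation}
For $j=2$ and $y\in Q(v,2m)$, apply this to $Z=\Nb(y)\setminus X'_{s-1}$. By \eqref{slack} we get $y\in X'_s$.

Now assume \eqref{claim} for $j$, and let $v\in X_s$ with $Q(v,2(j+1)w)$ balanced. Given $y\in Q(v,(j+1)m)$, put $Y=\Nb(y)\setminus X'_{s-1}$. We must show that $|A\cap Y|<k_1$. Choose $z\in\mathbb Z^d$ with $\|z\|\leq(j-2)m$ and $\|y+z-v\|\leq3m$, and put
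\[
Z=Y^{++}+z\ \subseteq\ Q(v,w+5m)\ \subseteq\ Q(v,2w).
\]
If some $x\in Z$ belonged to $X_{s-1}$, the induction hypothesis would give $Q(x,jm)\subseteq X'_{s-1}$. This is impossible, because $Q(x,jm)$ meets $Y$. So \eqref{few} applies to $Z$. Both $Y^+$ and $Y^++z$ lie in $Q(v,2(j+1)w)$, so \eqref{average} and \eqref{slack} give
\[
|A\cap Y|\leq|A\cap Z|+2\delta|Y^+|<k_0+(M-N)+2\delta M\leq k_1 .\qedhere
\]
\end{proof}

Let $p_i$ be the probability that a given node is a $k_i$-seed for a uniformly random set. It is the same for $A_\alpha$ and $A_\beta$, and by (C2) it does not depend on $n$ once $n$ is large.

\begin{lem}[Comparing seeds]\label{count}
We have $p_1\geq e^{-CN}$ and $p_2\geq e^{cN}p_1$.
\end{lem}

\begin{proof}
Fix $u$. If $A$ misses the $O(N)$ nodes of $Q(u,(r+1)w)$, then $u$ is a $k_1$-seed for $A$. This gives the first bound.

For a node $y$, let $E_k(y)$ be the family of sets $A$ for which $u$ is a $k$-seed and $|A\cap\Nb(y)|<k$. By (C3), every $A$ for which $u$ is a $k_1$-seed lies in $E_{k_1}(y)$ for some $y\in Q(u,Tw)$. So we can fix $y$ with $\mathbf P(E_{k_1}(y))\geq p_1/|Q(u,Tw)|$.

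Adding to $A\in E_k(y)$ any node of $\Nb(y)\setminus A$ gives a member of $E_{k+1}(y)$, by (C1). There are more than $N-k$ ways to do this, and each member of $E_{k+1}(y)$ arises in at most $k$ ways. Hence $|E_{k+1}(y)|\geq\frac{N-k}{k}|E_k(y)|$. Applying this for $k_1\leq k<k_2$, and recalling that $\theta_2<\frac12$, we obtain
\[
p_2\geq\mathbf P(E_{k_2}(y))\geq\Big(\frac{1-\theta_2}{\theta_2}\Big)^{k_2-k_1}\frac{p_1}{|Q(u,Tw)|}\geq e^{cN}p_1 .\qedhere
\]
\end{proof}

\subsubsection*{The vicinity of $u_0$}
Put $R=(p_1p_2)^{-1/(2d)}$ and $\Qc=Q(u_0,N^2R)$. By Lemma \ref{count},
\begin{equation}\label{scale}
R^dp_1\leq e^{-cN},\qquad R^dp_2\geq e^{cN},\qquad e^{cN}\leq R^d\leq e^{CN}.
\end{equation}
Next we mark the places where $\beta$ might start to lose ground, or a firewall might fail to advance.

\begin{defin}[Obstacles]
A node $x$ is an \emph{obstacle} if either
\begin{enumerate}[(i)]
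\item $|A_\beta\cap\Nb(x)|<k_0$, or
\item $|(A_\alpha\setminus B(x))\cap\Nb(v)|\geq k_2$ for some $v\in B(x,rw+1)$.
\end{enumerate}
A node is \emph{bad} if it is an obstacle or is not balanced.
\end{defin}

Whether $x$ is bad depends only on the initial types in $Q(x,(r+2)w)$. The count in (i) has mean $N/2$. By Lemma \ref{ball}, each of the $O(N)$ counts in (ii) has mean at most $(\frac14+\frac\epsilon2)N$. Since also $|Q(x,m)|\geq cN$, Hoeffding's inequality shows that $x$ is bad with probability at most $e^{-cN}$.

\begin{lem}[The initial configuration]\label{typical}
With high probability all of the following hold.
\begin{enumerate}[(1)]
\item Some $u_1\in Q(u_0,R)$ is a $k_2$-seed for $A_\alpha$, and no obstacle is within distance $\ell$ of $u_0$ or $u_1$.
\item No node of $\Qc$ is a $k_1$-seed for $A_\beta$.
\item For every $x\in\Qc$, the cube $Q(x,2\ell)$ contains fewer than $N^2$ bad nodes.
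\end{enumerate}
\end{lem}

\begin{proof}
(1) For any given $u$, and in particular for $u_0$, the cube $Q(u,\ell)$ is free of obstacles with probability $1-o(1)$. This event is preserved by removing nodes from $A_\alpha$, and so is the event that $u$ is a $k_2$-seed for $A_\alpha$. By Harris's inequality they hold together with probability at least $p_2/2$. Both are determined inside $Q(u,2\ell)$, and $Q(u_0,R)$ contains at least $(R/(5\ell))^d$ nodes $u$ for which these cubes are disjoint. The probability that none of them will serve as $u_1$ is at most $\exp(-(R/(5\ell))^dp_2/2)$, which tends to $0$ by \eqref{scale}.

(2) The expected number of such seeds is $|\Qc|p_1$, which tends to $0$ by \eqref{scale}.

(3) From any $N^2$ bad nodes we can greedily select $w$ nodes $y$ whose cubes $Q(y,(r+2)w)$ are disjoint, since each selection rules out only $O(N)$ nodes. So (3) fails with probability at most $|\Qc|\big((4\ell+1)^de^{-cN}\big)^w$. This tends to $0$, because $|\Qc|\leq e^{CN}$.
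\end{proof}

\subsubsection*{Bringing a firewall to $u_0$}
The rest of the proof is deterministic. We assume (1)--(3) of Lemma \ref{typical} throughout.

\begin{lem}[Confinement]\label{confine}
If $v\in Q(u_0,2R)$ changes from $\beta$ to $\alpha$ at a stage $s\leq NR$, then there is an obstacle within distance $Tw$ of $v$.
\end{lem}

\begin{proof}
Write $X_s=X_s(A_\beta,k_0)$. Any node that changes from $\beta$ to $\alpha$ at stage $s$ lies in $X_s$. Indeed, by induction all of $A_\beta\setminus X_{s-1}$ still has type $\beta$ at the end of stage $s-1$. At that time the node is hopeful, so its neighbourhood contains fewer than $k_\beta<k_0$ nodes of type $\beta$.

Thus $v$ is the end of a chain $v_1,\dots,v_t$ with $t\leq NR$. This chain lies in $\Qc$, and $v_1\in X_1$ is an obstacle. It remains to show that $t\leq T$. Otherwise $v_1,\dots,v_T$ are distinct nodes of $X_T\cap Q(v_1,Tw)$. By (3), at most $N^2(2Lw+1)^d<T$ of them are within distance $Lw$ of a bad node. By Lemma \ref{thick} any of the others is a $k_1$-seed for $A_\beta$, contrary to (2).
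\end{proof}

\begin{lem}[A path between the obstacles]\label{path}
There is a path from $u_1$ to $u_0$ inside $Q(u_0,R+\ell)$, made of $O(R)$ unit steps parallel to the axes, which stays at distance more than $h$ from every obstacle.
\end{lem}

\begin{proof}
Call a node $x$ \emph{clear} if each obstacle in $Q(x,\ell)$ differs from $x$ by more than $h$ in \emph{every} coordinate. By (1), $u_0$ and $u_1$ are clear. Every $y\in\Qc$ has a clear node within distance $\ell/10$, since by (3) the obstacles in $Q(y,2\ell)$ exclude at most $N^2(2h+1)<\ell/10$ values of each coordinate.

Go from $u_1$ to $u_0$ inside $Q(u_0,R)$ in $O(R/\ell)$ jumps of length at most $\ell/10$, and replace each intermediate node by a clear node within $\ell/10$ of it. Join consecutive clear nodes $x,x'$ by correcting the first coordinate, then the second, and so on. A node $z$ on this piece is within $3\ell/10$ of both $x$ and $x'$. As $d\geq2$, it shares a coordinate with one of them. An obstacle within distance $h$ of $z$ would prevent that endpoint from being clear.
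\end{proof}

Since firewalls last for ever, the next lemma finishes the proof of clause (b).

\begin{lem}[Arrival]
At some stage $B(u_0)$ is a firewall.
\end{lem}

\begin{proof}
Let $U$ be the set of nodes within distance $h/2$ of the path, and consider only stages $s\leq NR$. We have $U\subseteq Q(u_0,2R)$ and $Tw+rw\leq h/2$. By Lemmas \ref{confine} and \ref{path}, no node of $U$ changes from $\beta$ to $\alpha$. So the $\alpha$ nodes in $U$ always belong to $A_\alpha$, and a hopeful $\alpha$ node $v$ with $\Nb(v)\subseteq U$ stays hopeful until it changes. As $k_2<k_\alpha$, we have:
\begin{itemize}
\item[$(*)$] If $\Nb(v)\subseteq U$ contains fewer than $k_2$ nodes of type $\alpha$ at the end of stage $s-1$, then $v$ has type $\beta$ at the end of stage $s$.
\end{itemize}
By $(*)$ and induction on $s\leq T$, every node of $X_s(A_\alpha,k_2)\cap Q(u_1,h/2-sw)$ has type $\beta$ at the end of stage $s$. As $u_1$ is a seed, $B(u_1)$ is a firewall at the end of stage $T$.

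Now let $x,x'$ be consecutive nodes of the path, and suppose that $B(x)$ is a firewall at the end of some stage. Since $x$ is not an obstacle, $(*)$ applies to every $v\in B(x')\subseteq B(x,rw+1)$. So $B(x')$ is a firewall one stage later. Hence $B(u_0)$ is a firewall by stage $T+O(R)\leq NR$.
\end{proof}

\section{Deferred proofs}\label{defer}

\subsection{{\bf The proof of Lemma \ref{ball}}}\label{ballproof}
Take $u=0$ and $r\geq\max\{2\sqrt d,\ d^{3/2}/\epsilon\}$, and write $|\cdot|$ for Euclidean length. If $|v|\leq\rho/2$ then $\Nb(v)\subseteq B(0,\rho)$. Otherwise put $e=v/|v|$ and $b=1+dw/r$. For $x\in\Nb(0)$ we have
\[
|v+x|\leq\frac{|v|^2+|v+x|^2}{2|v|}=|v|+e\cdot x+\frac{|x|^2}{2|v|}\leq\rho+e\cdot x+b .
\]
So $v+x\in B(0,\rho)$ whenever $e\cdot x\leq-b$. Some coordinate of $e$ has absolute value at least $1/\sqrt d$, and each line parallel to that axis has at most $2b\sqrt d+1$ nodes in the slab $|e\cdot x|<b$. The proportion of $\Nb(0)$ lying in this slab is therefore at most $d^{3/2}/r+o(1)\leq2\epsilon$. By the symmetry $x\mapsto-x$, half of the remaining nodes satisfy $e\cdot x\leq-b$. \qed

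\subsection{{\bf The proof of termination}}\label{termination}
Let $H$ be the number of unordered pairs of distinct $\alpha$ nodes within distance $w$ of each other, minus $\tau_\alpha N-1$ times the number of $\alpha$ nodes. Suppose that $v$ changes type, and let $a$ be the number of $\alpha$ nodes in $\Nb(v)$, counting $v$ as $\alpha$. A change from $\alpha$ to $\beta$ adds $\tau_\alpha N-a>0$ to $H$. A change from $\beta$ to $\alpha$ adds $a-\tau_\alpha N\geq0$. A return to an earlier configuration would need changes of both kinds, and is therefore impossible. So there are only finitely many changes. Every stage that begins with a hopeful node contains a change, so eventually no node is hopeful. \qed

\begin{thebibliography}{BIKK12}

\bibitem[BEL13]{BEL2} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Tipping points in Schelling segregation. arXiv:1311.5934, 2013.

\bibitem[BEL16]{BEL} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Unperturbed Schelling segregation in two or three dimensions. \emph{J. Stat. Phys.} 164:1460--1487, 2016. arXiv:1504.03809, whose numbering we follow.

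\bibitem[BEL18]{BEL1} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Digital morphogenesis via Schelling segregation. \emph{Nonlinearity} 31:1593--1638, 2018. Conference version in FOCS 2014.

\bibitem[Boh99]{B} T.~Bohman. Discrete threshold growth dynamics are omnivorous for box neighborhoods. \emph{Trans. Amer. Math. Soc.} 351:947--983, 1999.

\bibitem[BG99]{BG} T.~Bohman and J.~Gravner. Random threshold growth dynamics. \emph{Random Structures Algorithms} 15:93--111, 1999.

\bibitem[BIKK12]{BIKK} C.~Brandt, N.~Immorlica, G.~Kamath and R.~Kleinberg. An analysis of one-dimensional Schelling segregation. In \emph{Proc. 44th ACM Symposium on Theory of Computing}, 2012.

\bibitem[DS93]{DS} R.~Durrett and J.~E.~Steif. Fixation results for threshold voter systems. \emph{Ann. Probab.} 21:232--247, 1993.

\bibitem[GG93]{GG} J.~Gravner and D.~Griffeath. Threshold growth dynamics. \emph{Trans. Amer. Math. Soc.} 340:837--870, 1993.

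\bibitem[Har60]{Ha} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56:13--20, 1960.

\bibitem[Hoe63]{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[IKLZ17]{IKLZ} N.~Immorlica, R.~Kleinberg, B.~Lucier and M.~Zadimoghaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. In \emph{Proc. 28th ACM--SIAM Symposium on Discrete Algorithms}, 2017. arXiv:1511.02537.

\bibitem[OF18a]{OF1} H.~Omidvar and M.~Franceschetti. Self-organized segregation on the grid. \emph{J. Stat. Phys.} 170, 2018. arXiv:1705.08586.

\bibitem[OF18b]{OF2} H.~Omidvar and M.~Franceschetti. Improved intolerance intervals and size bounds for a Schelling-type spin system. arXiv:1811.10677, 2018.

\bibitem[Sch69]{S} T.~C.~Schelling. Models of segregation. \emph{Amer. Econ. Rev.} 59:488--493, 1969.

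\end{thebibliography}

\end{document}
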